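\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{On the Optimal Rate of Consensus in the Infinite Flow Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider how slowly $m$ agents can approach consensus during a time
interval in which every cut carries a flow of at least $\delta$. The length of
the interval is arbitrary, and the positive weights have no lower bound. The
central result is an exact answer for doubly stochastic matrices with diagonal
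entries at least $\delta/2$, where $0<\delta<2$. The supremum of the second
singular value of their product is the positive root $\rho$ of
\[
\rho^2=(1-e^{-2\delta})\cos(\pi/m)\,\rho+e^{-2\delta}.
\]
The same formula is exact for every $\delta>0$ for pairwise gossip with weights
at most $1/2$, and for piecewise constant balanced networks in continuous
time. It extends Fiedler's eigenvalue inequality from one matrix to products,
and the extremal chain alternates between the odd and the even edges of a
path. For independent random models with weak feedback and a positive common
steady state in expectation, we improve the rate estimate in the infinite flow
theorem of Touri and Nedi\'c by a factor of order $m$. For $m\ge4$, an example
shows that the new estimate for one interval is optimal up to an absolute
constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many averaging algorithms run over networks that are disconnected at every
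instant and become connected only over time. The infinite flow theorem of
Touri and Nedi\'c~\cite{TN11} describes when such an algorithm works. An
independent random model with weak feedback and a positive common steady state
in expectation is ergodic exactly when every cut carries an infinite total
flow. The subject of this paper is the quantitative question behind that
theorem: how much progress toward consensus does a finite amount of flow
guarantee?

One answer is contained in the proof of Theorem~6 of~\cite{TN11}. Let
$\delta,\epsilon\in(0,1)$, and suppose that during some time interval, with
probability at least $\epsilon$, every cut carries a flow of at least
$\delta$. Then, over that interval, the expected variance of the agents'
values is multiplied by at most
\begin{equation}\label{eq:old}
1-\frac{\epsilon\,\delta(1-\delta)^2\,\gamma\,p_{\min}}{(m-1)^2}.
\end{equation}
Here $m$ is the number of agents, $\gamma$ is the feedback constant, and
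$p_{\min}$ is the smallest entry of the steady state. For doubly stochastic
matrices $p_{\min}=1/m$, so the guaranteed relative decrease is of order
$m^{-3}$.

We determine how far this estimate can be improved. The contributions are as
follows.

1) For doubly stochastic matrices with diagonal entries at least $\delta/2$,
where $\delta<2$, we find the worst contraction factor in closed form for
every $m$ (Theorem~\ref{thm:exact}). For large $m$, the guaranteed relative
decrease of the variance is asymptotic to
\[
\frac{\pi^2\tanh\delta}{m^2}.
\]
The same factor is exact for all $\delta>0$ for pairwise gossip with weights
at most $1/2$, and for piecewise constant balanced networks in continuous
time. For $\delta<2$ it is also exact with no condition on the diagonal, if
flow is replaced by the absolute flow of~\cite{TN12}.

2) We exhibit an extremal chain (Theorem~\ref{thm:lower}). It uses the odd
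edges of a path and then the even edges. It attains the bound in continuous
time, and in the limit of small weights in discrete time, over any number of
consecutive intervals.

3) For the whole class of models in the infinite flow theorem, with
$\delta\le1$ and $\gamma\le1/2$, we show that the optimal order of the
decrease over one interval is
$\epsilon\min\{\delta,\gamma\}\,p_{\min}/m$ when $m\ge4$
(Theorems~\ref{thm:random} and~\ref{thm:randomlower}). Compared
with~\eqref{eq:old}, one factor of $m$ disappears and the product
$\delta\gamma$ becomes a minimum.

The problem for a single matrix goes back to Fiedler~\cite{Fiedler}. He proved
that if $A$ is doubly stochastic and $\sum_{i\in S,j\notin S}A_{ij}\ge\mu$ for
every nontrivial set $S$, then each eigenvalue $\lambda\ne1$ satisfies
\begin{equation}\label{eq:fiedler}
|1-\lambda|\ge2\mu\,(1-\cos(\pi/m)).
\end{equation}
This follows from our bound as $\delta\to0$. Estimates for single matrices can
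be applied to a product one factor at a time (see, e.g.,~\cite{CB}), but they
give nothing when the factors are disconnected. For such products, Nedi\'c,
Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT} proved a relative decrease of
$\eta/(2m^2)$ per connected interval, and showed that this order is tight.
Their matrices are doubly stochastic, with positive diagonals and all positive
entries at least $\eta$. The flow condition of~\cite{TN11} permits arbitrarily
small entries, and our extremal chain uses them. The infinite flow theorem has
been extended to balanced chains, adapted chains and doubly stochastic chains
without feedback~\cite{TN14,TL,TN12}. We are not aware of an earlier
improvement of the order in~\eqref{eq:old} under the flow condition alone, or
of an exact constant.

Several of our tools are known. We follow the sums of the largest entries of
the state, as Lov\'asz and Simonovits did~\cite{LS}. We discard excess flow by
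a monotonicity argument in the spirit of the censoring inequality of Peres and
Winkler~\cite{PW}. The quadratic equation for the alternating chain is a form
of Young's relation for successive overrelaxation~\cite{Young}. The proof for
random models refines the gap arguments of~\cite{NOOT,TN11}. The main new
steps are an energy inequality that holds for every way of scheduling flow on
a path (Lemma~\ref{lem:scalar} and Theorem~\ref{thm:path}), and a reduction of
doubly stochastic steps to such schedules that loses no flow
(Lemma~\ref{lem:step}).

Section~\ref{sec:problem} formulates the problem, and
Section~\ref{sec:alternating} constructs the extremal chain.
Section~\ref{sec:path} studies dynamics on a path, which
Section~\ref{sec:exact} uses to obtain the exact rate.
Section~\ref{sec:random} treats random models, and
Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Notation and Basic Terminology.}
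Throughout, $m\ge2$ and $[m]=\{1,\ldots,m\}$. A subset of $[m]$ is
\emph{nontrivial} if it is neither empty nor equal to $[m]$. The coordinate
vectors are $e_i$, the all-ones vector is $\one$, and $\|\cdot\|$ is the
Euclidean norm. Inequalities between vectors are entrywise. A nonnegative
matrix is \emph{stochastic} if its rows sum to one, and \emph{doubly
stochastic} if its columns do as well. A \emph{balanced generator} is a matrix
$G$ with nonnegative off-diagonal entries and zero row and column sums; then
$\exp(G)$ is doubly stochastic. A \emph{gossip matrix with weight}
$w\in[0,1]$ is a matrix $I-w(e_i-e_j)(e_i-e_j)^T$ with $i\ne j$.

\section{Problem Formulation and Terminology}\label{sec:problem}

We study the system $x(k+1)=A(k)x(k)$, driven by a finite chain
$A(0),\ldots,A(N-1)$ of $m\times m$ stochastic matrices, and we write
$\Phi=A(N-1)\cdots A(0)$. No bound is placed on $N$. For a matrix $A$ and sets
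$S,S'\subseteq[m]$, let
\[
A_{S',S}=\sum_{i\in S',\,j\notin S}A_{ij}+\sum_{i\notin S',\,j\in S}A_{ij},
\qquad A_S=A_{S,S}.
\]
The next definition gives finite versions of the infinite flow property
of~\cite{TN11} and the absolute infinite flow property of~\cite{TN12}.

\begin{definition}
The \emph{flow} of the chain is the minimum of $\sum_{k<N}A_S(k)$ over
nontrivial sets $S$. The flow of a sequence of balanced generators is defined
by the same formula. The \emph{absolute flow} of the chain is the minimum of
$\sum_{k<N}A_{S(k+1),S(k)}(k)$ over all sequences $S(0),\ldots,S(N)$ of
nontrivial sets of equal cardinality.
\end{definition}

For a doubly stochastic $\Phi$, let
\[
\sigma(\Phi)=\max\{\|\Phi x\|\mid \one^Tx=0,\ \|x\|=1\}.
\]
This is the second singular value of $\Phi$. Its square is the largest factor
by which $\Phi$ multiplies the variance of a vector.

For $\delta>0$ put $r=e^{-\delta}$, and let $\rho_m(\delta)$ be the positive
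root of
\begin{equation}\label{eq:rho}
\rho^2=(1-r^2)\cos(\pi/m)\,\rho+r^2.
\end{equation}
This root lies in $[r,1)$, is continuous in $\delta$, and tends to
$\cos(\pi/m)$ as $\delta\to\infty$. Equation~\eqref{eq:rho} can be written as
$(1-\rho)(1+r^2/\rho)=(1-r^2)(1-\cos(\pi/m))$. Hence
\begin{equation}\label{eq:asym}
(1-e^{-\delta})\,(1-\cos(\pi/m))\le1-\rho_m(\delta)
\le\tanh(\delta)\,(1-\cos(\pi/m)),
\end{equation}
and the ratio of the last two quantities tends to $1$ as $m\to\infty$ or
$\delta\to0$. In particular, $1-\rho_m(\delta)^2\sim\pi^2\tanh(\delta)/m^2$ as
$m\to\infty$.

\section{The Alternating Chain}\label{sec:alternating}

In this section we construct the chain that will turn out to be the slowest.
Define
\[
P_1=\frac12\sum_{\ell\ \mathrm{odd}}(e_\ell-e_{\ell+1})(e_\ell-e_{\ell+1})^T,
\qquad
P_2=\frac12\sum_{\ell\ \mathrm{even}}(e_\ell-e_{\ell+1})(e_\ell-e_{\ell+1})^T,
\]
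where $\ell$ ranges over $[m-1]$. The edges in each sum are disjoint, so both
matrices are orthogonal projections.

\begin{lemma}\label{lem:two}
Let $r=\pm e^{-\delta}$ and $\Phi=(I-(1-r)P_2)(I-(1-r)P_1)$. Then
$\sigma(\Phi)\ge\rho_m(\delta)$.
\end{lemma}

\begin{proof}
For $m=2$ both sides equal $|r|$. Let $m\ge3$ and $\kappa=\cos(\pi/m)$. Let
$\xi_1$ and $\xi_2$ be the sums of $\sin(\ell\pi/m)(e_\ell-e_{\ell+1})$ over
odd and over even $\ell\in[m-1]$, respectively. These vectors are linearly
independent and orthogonal to $\one$. Since
$\sin\frac{(\ell-1)\pi}{m}+\sin\frac{(\ell+1)\pi}{m}
=2\kappa\sin\frac{\ell\pi}{m}$, we have
\[
P_1\xi_1=\xi_1,\quad P_1\xi_2=-\kappa\xi_1,\qquad
P_2\xi_2=\xi_2,\quad P_2\xi_1=-\kappa\xi_2.
\]
Thus the plane spanned by $\xi_1,\xi_2$ is invariant. On this plane $P_1$ and
$P_2$ are orthogonal projections of rank one, and $\tr(P_1P_2)=\kappa^2$. The
singular values $s_1\ge s_2$ of $\Phi$ on the plane therefore satisfy
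$s_1s_2=r^2$ and
\[
s_1^2+s_2^2=\tr\bigl((I-(1-r^2)P_2)(I-(1-r^2)P_1)\bigr)
=2r^2+(1-r^2)^2\kappa^2.
\]
It follows that $s_1-s_2=(1-r^2)\kappa$. Multiplying by $s_1$ shows that $s_1$
solves~\eqref{eq:rho}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] The balanced generators $-\delta P_1,-\delta P_2$ have flow
$\delta$, and
$\sigma\bigl(\exp(-\delta P_2)\exp(-\delta P_1)\bigr)\ge\rho_m(\delta)$.
\item[(b)] For each integer $n\ge\delta$ there is a chain of gossip matrices
with weight $\delta/(2n)$ and flow $\delta$, such that the products $\Phi_n$
satisfy $\lim_{n\to\infty}\sigma(\Phi_n)\ge\rho_m(\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every nontrivial cut separates the ends of some edge $\{\ell,\ell+1\}$, and
each such edge contributes $\delta$. Since
$\exp(-\delta P_i)=I-(1-e^{-\delta})P_i$, part~(a) follows from
Lemma~\ref{lem:two}. For part~(b), take
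$\Phi_n=(I-\frac{\delta}{n}P_2)^n(I-\frac{\delta}{n}P_1)^n$. Each factor is a
product of gossip matrices with weight $\delta/(2n)$ on disjoint edges, and
$\Phi_n$ converges to the product in~(a).
\end{proof}

\section{Dynamics on a Path}\label{sec:path}

Here we study an auxiliary system in $\R^{m-1}$. In Section~\ref{sec:exact},
its $\ell$th coordinate will bound the sum of the $\ell$ largest values held
by the agents.

\subsection{Basic Relations}

For $u\in\R^{m-1}$ set $u_0=u_m=0$, and define
\[
(Ju)_\ell=\tfrac12(u_{\ell-1}+u_{\ell+1}),\qquad K=I-J,\qquad Q(u)=u^TKu.
\]
The matrix $J$ is symmetric with eigenvalues $\cos(j\pi/m)$, $j\in[m-1]$, so
$K$ is positive definite. We call $u$ \emph{concave} if $Ku\ge0$. From the
identity $Q(u)-Q(v)=(u-v)^T(Ku+Kv)$ we obtain
\begin{equation}\label{eq:mono}
Q(v)\le Q(u)\qquad\text{whenever $u,v$ are concave and $v\le u$.}
\end{equation}

A \emph{schedule} is a nonnegative piecewise constant function
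$c:[0,\tau]\to\R^{m-1}$. Its \emph{totals} are the numbers
$\int_0^\tau c_\ell(t)\,dt$. It drives the system
\begin{equation}\label{eq:path}
\dot u(t)=-C(t)Ku(t),\qquad C(t)=\diag(c(t)).
\end{equation}

We use the standard positivity principle for linear systems. If
$\dot z=M(t)z+h(t)$, where $M$ is piecewise constant with nonnegative
off-diagonal entries, $h\ge0$ and $z(0)\ge0$, then $z(t)\ge0$ for all $t$.
With $M=-CK$, it shows that~\eqref{eq:path} preserves the order between two
solutions. The vector $g=Ku$ satisfies
\begin{equation}\label{eq:g}
\dot g=-Cg+JCg,
\end{equation}
so the principle also shows that~\eqref{eq:path} preserves concavity.

The next lemma compares a simultaneous discrete update with a schedule that
has the same totals. The schedule is allowed to depend on the state.

\begin{lemma}\label{lem:step}
Let $u$ be concave, let $g=Ku$, and let $\varphi\in\R^{m-1}$ be nonnegative.
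There is a schedule with totals $\varphi_\ell$ for which the solution
of~\eqref{eq:path} started at $u$ satisfies
$u_\ell(\tau)\ge u_\ell-\varphi_\ell g_\ell$ for all $\ell$.
\end{lemma}

\begin{proof}
First, for one unit of time, use $c_\ell=\varphi_\ell$ where $g_\ell=0$ and
$c_\ell=0$ elsewhere. This leaves $u$ unchanged. Now restart the clock, and
set $c_\ell(t)=1/g_\ell$ for $0\le t<\varphi_\ell g_\ell$ and $c_\ell(t)=0$
otherwise. The two phases together have the required totals.

In the second phase, $z(t)=u(t)-u+t\one$ satisfies $z(0)=0$ and
\[
\dot z=-CKz+(\one-Cg)+t\,CK\one ,
\]
where $g$ is the fixed vector in the statement. Since $Cg\le\one$ and
$K\one\ge0$, we get $z\ge0$. That is, $u_\ell(t)\ge u_\ell-t$. The coordinate
$u_\ell(t)$ is constant after time $\varphi_\ell g_\ell$, which proves the
claim.
\end{proof}

\subsection{An Energy Inequality}

By~\eqref{eq:g}, each coordinate of $g$ decays at its own rate and receives a
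nonnegative input from its neighbors. The following estimate holds whatever
the size and timing of that input.

\begin{lemma}\label{lem:scalar}
Let $c\ge0$ be a piecewise constant scalar function with
$\int_0^\tau c\,dt=\delta>0$, and let $r=e^{-\delta}$. Let $g\ge0$ be
continuous and piecewise smooth, with $\dot g+cg\ge0$. Put $a=g(0)$,
$b=g(\tau)$ and $F=\int_0^\tau cg\,dt$. Then
\[
2r\int_0^\tau cg^2\,dt\le(1+r)\bigl[(b+ra)F-(1-r)ab\bigr].
\]
\end{lemma}

\begin{proof}
Let $s(t)=\exp(\int_t^\tau c)$, which is nonincreasing from $1/r$ to $1$. The
function $y=g/s$ has derivative $(\dot g+cg)/s\ge0$, so it is nondecreasing
from $ra$ to $b$. For the measure $d\nu=cs\,dt=-ds$ we have
\[
\int d\nu=\frac{1-r}{r},\qquad
\int s\,d\nu=\frac{1-r^2}{2r^2},\qquad
\int y\,d\nu=F,\qquad
\int y^2s\,d\nu=\int cg^2\,dt.
\]
Since $y^2$ is nondecreasing and $s$ is nonincreasing, Chebyshev's integral
inequality gives
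\[
\int y^2s\,d\nu\le\frac{\int s\,d\nu}{\int d\nu}\int y^2\,d\nu
=\frac{1+r}{2r}\int y^2\,d\nu.
\]
Moreover $(y-ra)(b-y)\ge0$, that is, $y^2\le(b+ra)y-rab$. Integrating yields
$\int y^2d\nu\le(b+ra)F-(1-r)ab$, and the result follows.
\end{proof}

Summing this estimate over the coordinates produces equation~\eqref{eq:rho}.

\begin{theorem}\label{thm:path}
If $u(0)$ is concave and all totals of the schedule are at least $\delta>0$,
then the solution of~\eqref{eq:path} satisfies
$Q(u(\tau))\le\rho_m(\delta)^2\,Q(u(0))$.
\end{theorem}

\begin{proof}
Scale each $c_\ell$ down to a function $\tilde c_\ell$ with total exactly
$\delta$, and let $\tilde u$ be the corresponding solution started at $u(0)$.
The difference $z=\tilde u-u$ satisfies
$\dot z=-\tilde CKz+(C-\tilde C)Ku$, and the last term is nonnegative. Hence
$u(\tau)\le\tilde u(\tau)$. By~\eqref{eq:mono}, it suffices to treat the case
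in which all totals equal $\delta$.

Write $u=u(0)$, $v=u(\tau)$, $a=Ku$, $b=Kv$ and $F=u-v$, and let
$g(t)=Ku(t)$. By~\eqref{eq:path}, we have $F_\ell=\int c_\ell g_\ell\,dt$ and
\[
2\sum_\ell\int_0^\tau c_\ell g_\ell^2\,dt=Q(u)-Q(v)=F^T(a+b).
\]
By~\eqref{eq:g}, Lemma~\ref{lem:scalar} applies to each $g_\ell$. Summing over
$\ell$ gives
\[
rF^T(a+b)\le(1+r)F^T(b+ra)-(1-r^2)\,a^Tb,
\]
which simplifies to
\begin{equation}\label{eq:key}
(1-r^2)\,a^Tb\le F^Tb+r^2F^Ta.
\end{equation}
With $X=u^TKv$, we have
\[
F^Tb=X-Q(v),\qquad F^Ta=Q(u)-X,\qquad a^Tb=X-(Ju)^TKv.
\]
When these are substituted in~\eqref{eq:key}, the terms in $X$ cancel, leaving
\[
Q(v)\le(1-r^2)\,(Ju)^TKv+r^2Q(u).
\]
The matrix $J$ commutes with $K$, and its eigenvalues have modulus at most
$\cos(\pi/m)$. Thus $Q(Ju)\le\cos^2(\pi/m)\,Q(u)$. The Cauchy--Schwarz
inequality for the form $Q$ now gives
\[
Q(v)\le(1-r^2)\cos(\pi/m)\sqrt{Q(u)Q(v)}+r^2Q(u).
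\]
For $u\ne0$, this says that $\sqrt{Q(v)/Q(u)}$ is at most the positive root
of~\eqref{eq:rho}. For $u=0$ we have $v=0$.
\end{proof}

\section{Doubly Stochastic Models}\label{sec:exact}

We now transfer Theorem~\ref{thm:path} to arbitrary networks by sorting the
state at each step. The matrices need not be symmetric.

\subsection{Preliminary Result}

\begin{lemma}\label{lem:sorted}
Let $A(0),\ldots,A(N-1)$ be doubly stochastic, and let $x(k+1)=A(k)x(k)$ with
$\one^Tx(0)=0$. Let $S_\ell(k)$ be a set of indices of $\ell$ largest entries
of $x(k)$. Suppose that for each $\ell\in[m-1]$ at least one of the following
holds:
\begin{enumerate}
\item[(i)] $\sum_{k<N}A_{S_\ell(k+1),S_\ell(k)}(k)\ge\delta$;
\item[(ii)] for some $k\le N$, the $\ell$th and $(\ell+1)$st largest entries
of $x(k)$ are equal.
\end{enumerate}
Then $\|x(N)\|\le\rho_m(\delta)\|x(0)\|$.
\end{lemma}

\begin{proof}
By appending an identity matrix, we may assume that the ties in (ii) occur at
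times $k<N$. For a vector $x$ with $\one^Tx=0$ and sorted entries
$x_{(1)}\ge\cdots\ge x_{(m)}$, let $U_\ell(x)=x_{(1)}+\cdots+x_{(\ell)}$. Then
\begin{equation}\label{eq:U}
(KU(x))_\ell=\tfrac12\bigl(x_{(\ell)}-x_{(\ell+1)}\bigr)\ge0,
\qquad Q(U(x))=\tfrac12\|x\|^2.
\end{equation}

Fix $k$ and $\ell$, and abbreviate $x=x(k)$, $A=A(k)$, $S=S_\ell(k)$ and
$S'=S_\ell(k+1)$. The numbers $\theta_j=\sum_{i\in S'}A_{ij}$ lie in $[0,1]$
and sum to $\ell$. Hence
$\sum_{j\in S}(1-\theta_j)=\sum_{j\notin S}\theta_j=\frac12A_{S',S}$, and
\[
U_\ell(x)-U_\ell(Ax)
=\sum_{j\in S}(1-\theta_j)x_j-\sum_{j\notin S}\theta_jx_j
\ge\tfrac12A_{S',S}\bigl(x_{(\ell)}-x_{(\ell+1)}\bigr).
\]
Set $\varphi_\ell(k)=A_{S',S}$ if $x_{(\ell)}>x_{(\ell+1)}$, and
$\varphi_\ell(k)=\delta$ otherwise. In both cases,
\[
U_\ell(x(k+1))\le U_\ell(x(k))-\varphi_\ell(k)\,(KU(x(k)))_\ell .
\]
By Lemma~\ref{lem:step}, some schedule with totals $\varphi_\ell(k)$ takes
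$U(x(k))$ to a vector that is at least $U(x(k+1))$.

Concatenate these schedules for $k=0,\ldots,N-1$. Since~\eqref{eq:path}
preserves order and concavity, the resulting schedule takes $U(x(0))$ to a
concave vector $v\ge U(x(N))$. All of its totals are at least $\delta$, by (i)
or (ii). Relation~\eqref{eq:mono} and Theorem~\ref{thm:path} give
\[
Q(U(x(N)))\le Q(v)\le\rho_m(\delta)^2Q(U(x(0))),
\]
and~\eqref{eq:U} completes the proof.
\end{proof}

\subsection{The Exact Rate}

Combining Lemma~\ref{lem:sorted} with the alternating chain gives the central
result.

\begin{theorem}[Exact Rate]\label{thm:exact}
Let $\delta>0$, and let $\Phi=A(N-1)\cdots A(0)$ be a product of doubly
stochastic matrices. Then
\[
\sigma(\Phi)\le\rho_m(\delta)
\]
under each of the following conditions:
\begin{enumerate}
\item[(a)] The absolute flow of the chain is at least $\delta$.
\item[(b)] The flow is at least $\delta$, and $A_{ii}(k)\ge\delta/2$ for all
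$i$ and $k$.
\item[(c)] $A(k)=\exp(G(k))$, where the $G(k)$ are balanced generators with
flow at least $\delta$.
\item[(d)] The flow is at least $\delta$, and every $A(k)$ is a gossip matrix
with weight at most $1/2$.
\end{enumerate}
The bound is attained under (c) for every $\delta>0$. It is the supremum under
(d) for every $\delta>0$, and under (a) and (b) for every $\delta\in(0,2)$. In
the same ranges, the supremum of $\sigma$ over concatenations of $q$ such
chains is $\rho_m(\delta)^q$.
\end{theorem}

\begin{proof}
Under (a), condition (i) of Lemma~\ref{lem:sorted} holds for every initial
state and every $\ell$.

Condition (b) implies (a). A constant sequence of sets collects at least
$\delta$ by assumption. If instead $S(k+1)\ne S(k)$ for some $k$, there are
$i\in S(k+1)\setminus S(k)$ and $j\in S(k)\setminus S(k+1)$, and then
$A_{S(k+1),S(k)}(k)\ge A_{ii}(k)+A_{jj}(k)\ge\delta$.

Under (c), fix $x(0)$ orthogonal to $\one$, and let $x(t)$ solve
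$\dot x=G(\lfloor t\rfloor)x$ on $[0,N]$. For each $\ell$, mark one time at
which the $\ell$th and $(\ell+1)$st largest entries of $x(t)$ are equal, if
there is such a time. If there is none, the set of the $\ell$ largest entries
is constant in time, by continuity. Take a partition of $[0,N]$ with mesh at
most $h$ that contains the integers and the marked times. The transition
matrix over a piece of length $h'$ is doubly stochastic and equals
$I+h'G(k)+O(h'^2)$. The chain of these matrices therefore has flow at least
$\delta-O(h)$, and Lemma~\ref{lem:sorted} gives
$\|x(N)\|\le\rho_m(\delta-O(h))\|x(0)\|$. Now let $h\to0$.

Under (d), note that for $w<1/2$,
\begin{equation}\label{eq:embed}
I-w(e_i-e_j)(e_i-e_j)^T=\exp\bigl(-s(e_i-e_j)(e_i-e_j)^T\bigr),
\qquad s=-\tfrac12\ln(1-2w)\ge w.
\end{equation}
The matrix with $w=1/2$ is the limit of the right-hand side as $s\to\infty$.
So the bound follows from (c).

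Theorem~\ref{thm:lower}(a) gives equality under (c). The chains of
Theorem~\ref{thm:lower}(b) satisfy (d). When $\delta<2$ and $n$ is large, they
also satisfy (b), and hence (a).

Finally, $\sigma$ is submultiplicative, which gives the upper bound for $q$
chains. The matrices in Theorem~\ref{thm:lower} are symmetric, so reversing
their order replaces the product $\Phi$ by $\Phi^T$ and preserves conditions
(b)--(d). Alternating between $\Phi$ and $\Phi^T$, starting from a vector that
attains $\sigma(\Phi)$, multiplies the norm by $\sigma(\Phi)$ each time.
\end{proof}

We illustrate the theorem in three settings.

\medskip
\noindent\emph{Static Networks.}\quad
Let $A$, $\mu$ and $\lambda$ be as in~\eqref{eq:fiedler}, with $\mu>0$. The
generator $t(A-I)$ has flow at least $2t\mu$, so part~(c) gives
$|e^{-t(1-\lambda)}|\le\rho_m(2t\mu)$. Letting $t\to0$ and
using~\eqref{eq:asym}, we obtain
$\operatorname{Re}(1-\lambda)\ge2\mu(1-\cos(\pi/m))$, which implies Fiedler's
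inequality. For a static path with flow $\delta$, the second singular value is
$\exp(-\delta(1-\cos(\pi/m)))$. Thus, for large $m$, the worst effect of time
variation is to replace $\delta$ by $\tanh\delta$.

\medskip
\noindent\emph{Gossip Algorithms.}\quad
For the standard weight $1/2$, only connectivity matters.

\begin{corollary}
Let $\Phi$ be a product of gossip matrices with weight $1/2$ whose pairs form
a connected graph on $[m]$. Then $\sigma(\Phi)\le\cos(\pi/m)$, with equality
for $\Phi=(I-P_2)(I-P_1)$.
\end{corollary}

\begin{proof}
Replace each factor by the exponential in~\eqref{eq:embed}, with a common
value of $s$. The generators have flow at least $2s$. Apply
Theorem~\ref{thm:exact}(c) and let $s\to\infty$. For the equality, let
$\delta\to\infty$ in Lemma~\ref{lem:two}.
\end{proof}

\noindent\emph{Small Diagonal Entries.}\quad
Consider doubly stochastic chains with flow at least $\delta$ and diagonal
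entries at least $\gamma$, where $0<2\gamma<\delta\le1$. The supremum of
$\sigma(\Phi)$ over these chains lies between $\rho_m(-\ln(1-2\gamma))$ and
$\rho_m(2\gamma)$. The upper bound is Theorem~\ref{thm:exact}(b) with
$2\gamma$ in place of $\delta$. The lower bound is Lemma~\ref{lem:two} with
$r=2\gamma-1$, for which the chain has flow $2(1-\gamma)\ge\delta$. The two
arguments of $\rho_m$ agree to first order in $\gamma$.

\section{Models with Weak Feedback and a Steady State in Expectation}
\label{sec:random}

We now return to the full class of models in~\cite{TN11}. Let
$W(0),W(1),\ldots$ be independent random stochastic matrices, and let
$x(k+1)=W(k)x(k)$ with $x(0)$ deterministic. A probability vector $p$ is a
\emph{common steady state in expectation} if $p^T\EXP{W(k)}=p^T$ for all $k$.
The model has \emph{weak feedback} with constant $\gamma>0$ if
\[
\EXP{(W(k)^TW(k))_{ij}}\ge\gamma\,\EXP{W_{ij}(k)+W_{ji}(k)}
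\qquad\text{for all $k$ and all $i\ne j$.}
\]
This holds, in particular, when all diagonal entries are at least $\gamma$.
The constant can always be decreased, and we assume $\gamma\le1/2$.

Let $V(x)=\sum_ip_i(x_i-p^Tx)^2$. We use Theorem~5 of~\cite{TN11}. It states
that for an independent model with common steady state $p$ in expectation,
\begin{equation}\label{eq:TN}
\EXP{V(x(k+1))\mid x(k)}\le V(x(k))-\sum_{i<j}H_{ij}(k)(x_i(k)-x_j(k))^2,
\end{equation}
where $H(k)=\EXP{W(k)^T\diag(p)W(k)}$.

\subsection{Preliminary Result}

Lemma~12 of~\cite{TN11} bounds the dissipation from below by a sum of cubes of
the gaps between the initial values. We prove a bound by a sum of squares.

Fix a realization of $W(0),\ldots,W(N-1)$, and label the agents so that
$x_1(0)\le\cdots\le x_m(0)$. For $\ell\in[m-1]$ let
$\alpha_\ell=x_{\ell+1}(0)-x_\ell(0)$. We say that gap $\ell$ is \emph{open at
time $k$} if, for all $t\le k$,
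\[
\max_{i\le\ell}x_i(t)\le x_\ell(0)+\frac{\alpha_\ell}{4}
\qquad\text{and}\qquad
\min_{j>\ell}x_j(t)\ge x_{\ell+1}(0)-\frac{\alpha_\ell}{4}.
\]
Let $O_\ell$ be the set of times $k<N$ at which gap $\ell$ is open, and define
\begin{align*}
B(k)&=W(k)^TW(k)+\gamma\,(W(k)+W(k)^T),\\
Y_\ell&=\sum_{k\in O_\ell}\ \sum_{i\le\ell<j}B_{ij}(k)\,(x_j(k)-x_i(k)).
\end{align*}

\begin{lemma}\label{lem:gaps}
For every realization, the following statements hold.
\begin{enumerate}
\item[(a)] $\sum_{k<N}\sum_{i<j}B_{ij}(k)(x_j(k)-x_i(k))^2
\ge\frac12\sum_\ell\alpha_\ell Y_\ell$.
\item[(b)] $Y_\ell\ge\frac12\gamma\alpha_\ell\sum_{k\in O_\ell}W_{[\ell]}(k)$.
\item[(c)] If gap $\ell$ is not open at time $N$, then
$Y_\ell\ge\gamma\alpha_\ell/4$.
\item[(d)] If $\sum_{k<N}W_{[\ell]}(k)\ge\delta$, then
$Y_\ell\ge\min\{\delta,\gamma\}\,\alpha_\ell/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $k$ and $i<j$. If $i\le\ell<j$ and $k\in O_\ell$, then the interval
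$[x_i(k),x_j(k)]$ contains the middle half of $[x_\ell(0),x_{\ell+1}(0)]$.
These middle halves have disjoint interiors, so their lengths $\alpha_\ell/2$
sum to at most $|x_j(k)-x_i(k)|$. This proves (a). It also shows that each
difference in $Y_\ell$ is at least $\alpha_\ell/2$, which proves (b).

For (c) and (d), fix $\ell$. Suppose that at some time $k\in O_\ell$ an agent
gives total weight more than $1/2$ to the other side of the cut $[\ell]$. Then
(b) yields $Y_\ell\ge\gamma\alpha_\ell/4$, and both claims hold. So assume that
this never happens.

For $k\in O_\ell$, let $\beta_-(k)=\max_{i\le\ell}x_i(k)$ and
$\beta_+(k)=\min_{j>\ell}x_j(k)$, and put
\[
h_v(k)=
\begin{cases}
\sum_{j>\ell}W_{vj}(k)\,(x_j(k)-\beta_-(k)),& v\le\ell,\\[2pt]
\sum_{i\le\ell}W_{vi}(k)\,(\beta_+(k)-x_i(k)),& v>\ell.
\end{cases}
\]
These numbers are nonnegative. Agent $v$ gives weight at least $1/2$ to its
own side, so
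\[
\sum_{i\le\ell<j}W_{vi}(k)W_{vj}(k)\,(x_j(k)-x_i(k))\ge\tfrac12h_v(k).
\]
Summing over $v$ and $k$ gives $Y_\ell\ge Z/2$, where
$Z=\sum_{k\in O_\ell}\sum_vh_v(k)$.

By stochasticity, $x_v(k+1)\le\beta_-(k)+h_v(k)$ for $v\le\ell$, and
$x_v(k+1)\ge\beta_+(k)-h_v(k)$ for $v>\ell$. Hence, if the gap is not open at
time $N$, then $Z\ge\alpha_\ell/4$ and
$Y_\ell\ge\alpha_\ell/8\ge\gamma\alpha_\ell/4$. This proves (c), and also (d)
in that case. If the gap is open at time $N$, then
$Z\ge\frac12\alpha_\ell\sum_{k<N}W_{[\ell]}(k)$, which proves the remaining
case of (d).
\end{proof}

\subsection{The Optimal Order}

Lemma~\ref{lem:gaps} treats the cuts one at a time. As a result, the
hypothesis in part~(a) below is weaker than the one behind~\eqref{eq:old},
which asks all cuts to carry their flow on the same event. Part~(b) uses only
the flow of the expected chain.

\begin{theorem}\label{thm:random}
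Let the model be independent, with a common steady state $p>0$ in expectation
and weak feedback constant $\gamma\in(0,1/2]$. Let
$\delta,\epsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\prob\bigl(\sum_{k<N}W_S(k)\ge\delta\bigr)\ge\epsilon$ for each
nontrivial $S$, then
\[
\EXP{V(x(N))}\le
\left(1-\frac{\epsilon\min\{\delta,\gamma\}\,p_{\min}}{4(m-1)}\right)V(x(0)).
\]
\item[(b)] If $\sum_{k<N}\EXP{W_S(k)}\ge\delta$ for each nontrivial $S$, then
\[
\EXP{V(x(N))}\le
\left(1-\frac{\delta\gamma\,p_{\min}}{6(m-1)}\right)V(x(0)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\ne j$, weak feedback gives
\[
H_{ij}(k)\ge p_{\min}\EXP{(W(k)^TW(k))_{ij}}
\ge\tfrac12p_{\min}\EXP{B_{ij}(k)}.
\]
Since $W(k)$ is independent of $x(k)$, relation~\eqref{eq:TN} and
Lemma~\ref{lem:gaps}(a) imply
\begin{equation}\label{eq:drop}
V(x(0))-\EXP{V(x(N))}\ge\frac{p_{\min}}{4}\sum_\ell\alpha_\ell\,\EXP{Y_\ell}.
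\end{equation}
A variance is at most one quarter of the squared range, so
\begin{equation}\label{eq:range}
\sum_\ell\alpha_\ell^2\ge\frac{(x_m(0)-x_1(0))^2}{m-1}\ge\frac{4V(x(0))}{m-1}.
\end{equation}
Under (a), Lemma~\ref{lem:gaps}(d) and $Y_\ell\ge0$ give
$\EXP{Y_\ell}\ge\epsilon\min\{\delta,\gamma\}\alpha_\ell/4$. The claim follows
from~\eqref{eq:drop} and~\eqref{eq:range}.

Under (b), let $\theta$ be the probability that gap $\ell$ is open at time
$N$. For $k<N$, the event $\{k\in O_\ell\}$ has probability at least $\theta$
and is independent of $W(k)$. Parts (b) and (c) of Lemma~\ref{lem:gaps} give
\[
\EXP{Y_\ell}\ge\gamma\alpha_\ell
\max\left\{\frac{\delta\theta}{2},\frac{1-\theta}{4}\right\}
\ge\frac{\delta\gamma\alpha_\ell}{6}.
\]
We conclude again by~\eqref{eq:drop} and~\eqref{eq:range}.
\end{proof}

By independence, these factors multiply over consecutive deterministic time
intervals. We now show that only the absolute constants in
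Theorem~\ref{thm:random} can be improved.

\begin{theorem}\label{thm:randomlower}
Let $m\ge4$, $\eta\in(0,1/m]$, $\gamma\in(0,1/2]$ and
$\delta,\epsilon\in(0,1]$. There are a probability vector $p$ with
$p_{\min}=\eta$ and a nonconstant $x(0)$ such that each statement below holds
for some independent model $W(0),W(1),W(2)$. In both models, $p^TW(k)=p^T$ and
$W_{ii}(k)\ge\gamma$ for every realization.
\begin{enumerate}
\item[(a)] With probability at least $\epsilon$ the flow is at least $\delta$,
and
\[
\EXP{V(x(3))}\ge
\left(1-\frac{60\,\epsilon\min\{\delta,\gamma\}\,\eta}{m}\right)V(x(0)).
\]
\item[(b)] The expected chain has flow at least $\delta$, and
$\EXP{V(x(3))}\ge(1-60\,\delta\gamma\eta/m)\,V(x(0))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p_i=\eta$ for $1<i<m$, and let $p_1=p_m=(1-(m-2)\eta)/2\ge\eta$. Put
$n=\lfloor m/2\rfloor$. Divide the agents into the blocks $\{2j-1,2j\}$,
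$j\in[n]$, adding agent $m$ to the last block if $m$ is odd. Let $x(0)$ equal
$j$ on block $j$.

Let $R$ be the matrix that replaces each value by the $p$-weighted average of
its block, and set $W(0)=W(1)=(I+R)/2$. With probability $\epsilon$, let
$W(2)$ perform gossip with weight $w$ on all the pairs $\{2j,2j+1\}$,
$j\in[n-1]$. Otherwise let $W(2)=I$. For (a), take $w=\delta/2$ if
$\delta\le\gamma$, and $w=1-\gamma$ otherwise. Then
\[
2w\ge\delta,\qquad 1-w\ge\gamma,\qquad w(1-w)\le\min\{\delta,\gamma\}.
\]
Both agents in each pair have mass $\eta$, so all these matrices preserve $p$.

If a set $S$ splits a block, then $R_S\ge1$, so $W_S(0)+W_S(1)\ge1$. Any other
nontrivial $S$ separates one of the pairs, so $W_S(2)\ge\delta$ whenever the
gossip takes place. This proves the claim about the flow.

The first two steps leave $x(0)$ unchanged. The third decreases $V$ by
$2\epsilon\eta\,w(1-w)(n-1)$ in expectation. To bound $V(x(0))$, note that $p$
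is a mixture of the uniform distributions on $[m]$ and on $\{1,m\}$. Under the
first, the variance of $x(0)$ is at least
$\frac{2n}{m}\cdot\frac{n^2-1}{12}\ge\frac{n^2-1}{15}$. Under the second, it
is $\frac{(n-1)^2}{4}\ge\frac{n^2-1}{12}$. Variance is concave in the
distribution, so $V(x(0))\ge(n^2-1)/15$. The expected relative decrease is
therefore at most
\[
\frac{30\,\epsilon\eta\,w(1-w)}{n+1}\le\frac{60\,\epsilon\eta\,w(1-w)}{m},
\]
which proves (a). For (b), use the same model with $\epsilon=\delta$ and
$w=1-\gamma$. Each pair then carries expected flow
$2\delta(1-\gamma)\ge\delta$, and $w(1-w)\le\gamma$.
\end{proof}

When $\epsilon=1$, the model in (a) is deterministic and its matrices are
self-adjoint for the $p$-weighted inner product. Alternating it with its
reversal, as in the proof of Theorem~\ref{thm:exact}, keeps the relative
decrease at most $60\min\{\delta,\gamma\}\eta/m$ in every interval, for a
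suitable initial state. So the dependence on $\delta$, $\gamma$, $p_{\min}$
and $m$ in Theorem~\ref{thm:random}(a) is also optimal in the long run.

\section{Conclusion}\label{sec:conclusion}

We have studied the contraction that a finite flow across every cut
guarantees. For gossip with weights at most $1/2$, for piecewise constant
balanced networks in continuous time, and for doubly stochastic chains with
diagonal entries at least $\delta/2$ and $\delta<2$, the worst factor is
exactly $\rho_m(\delta)$. In these classes no network and no order of
interactions is slower than the alternating chain on a path. For the general
models of the infinite flow theorem with $m\ge4$, we have found the optimal
decrease over one interval up to an absolute constant. Two exact values remain
undetermined: the constant for these general random models, and the worst
factor for doubly stochastic chains with diagonal entries at least $\gamma$
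when $\delta>2\gamma$.

\end{document}
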